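# Actor-Critic Algorithms with Temporal Difference Feature Adaptation: Convergence from Every Initialization on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

We present an online actor-critic algorithm for finite Markov Decision Processes (MDPs) whose critic adapts its features on the Grassmann manifold. It uses TD(0) and observes one transition per step. For any number of features and from every initialization, we prove that the critic's error relative to the true value function vanishes almost surely, and that the actor converges to the stationary points of the true objective. The proof needs no reversibility, realizability or noise-richness assumption. With proportional step-sizes, the squared critic error and the squared projected gradient, averaged over $T$ steps, are $O(T^{-1/2})$ with high probability. This bound has no approximation error term and no logarithmic factor. The results hold for both the average and the discounted cost. They strengthen the convergence theorem of Prabuchandran, Bhatnagar and Borkar [2016], which needs two independent successor states, gives no rate, and presumes that the features avoid certain equilibria. We also show that simply inserting TD(0) weights into their feature dynamics can fail.

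Additional Key Words and Phrases: Markov decision processes, actor-critic algorithms, feature adaptation, temporal difference learning, Grassmann manifold, finite-time analysis

## 1. INTRODUCTION

We first recall why feature adaptation matters in reinforcement learning (RL).

### 1.1. RL Preliminaries

An actor-critic method improves a parameterized policy (the actor) using an estimate of its value function (the critic). A linear critic has the form $\Phi r$, where the $K$ columns of $\Phi$ are features. If these are fixed, the value function generally lies outside their span, and the actor may follow a biased gradient.

Prabuchandran et al. [2016] proposed to remove this bias by moving the span of $\Phi$ on the Grassmannian, against the gradient of the mean square Bellman error. Their main result, Theorem 5.13, states that the actor converges almost surely to the Kuhn-Tucker points of the average cost. It leaves three issues open.

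1. The feature recursion is only shown to approach a set that also contains the global *maxima* of the Bellman error. Their avoidance is left to additional noise conditions or to practical experience (Remark 5.12 there).
2. Every step needs two independent successors of the current state. The authors ask whether TD(0), which needs one, can be used instead (Remark 4.1 and Section 7 there).
3. No rate of convergence is obtained (Remark 5.16 there).

### 1.2. Our Contributions

We resolve all three issues by changing the feature direction. Proposition 3.1 explains why we change it. When TD(0) weights are combined with the Bellman error direction, useless features can be attracting, and all exact features can be unstable.

Our algorithm rotates one direction of the feature subspace toward the temporal difference vector. That direction is chosen by a normalized running average of the weights. Theorem 5.7 and Corollary 5.8 give the following, for every $K\ge1$ and every initialization.

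- The critic tracks the true value function, and the actor converges to the Kuhn-Tucker set, almost surely. A single step-size schedule works for all MDPs satisfying our assumptions.
- With suitable proportional step-sizes, the averaged squared errors of both are $O(T^{-1/2})$ with high probability. A schedule that uses no information about the MDP gives $o(T^{-1/2}\ln^6T)$ almost surely.
- The same statements hold for the discounted cost, without resets or finite-difference gradient estimates.

Relative to the earlier theorem, we additionally assume a Lipschitz policy gradient, a convex parameter set and mildly regular step-sizes. We do not need aperiodicity, or the condition that the feature span exclude the constant vectors.

### 1.3. Related Work

We begin with feature adaptation. Parr et al. [2007] append Bellman errors to the basis, and Di Castro and Mannor [2010] tune parameterized bases within an actor-critic scheme. Grassmannian feature search is due to Bhatnagar et al. [2013]. Lyle et al. [2021] study TD feature dynamics with frozen weights. Tang and Munos [2023] let features and weights move together under a fixed policy. For reversible chains, they show that the value error decreases along the mean dynamics away from critical points.

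The closest finite-time result known to us is that of Wang et al. [2026], whose federated actor-critic also moves a subspace along projected TD directions. They obtain a $\tilde O(T^{-1/2})$ rate in expectation, using multistep returns and a second, resettable simulator. They assume that the value functions of all policies lie in one fixed subspace of the learned dimension, and that the agents' value functions span it. For a single agent, this forces all value functions to be collinear. We need no such condition.

We turn next to prescribed features. Chen and Zhao [2023] prove an $O(T^{-1/2}\log^2T)$ bound in expectation for an unconstrained actor, up to an additive approximation error. Compatible features offer another way to remove that error [Konda and Tsitsiklis 2003; Wang et al. 2024]. Concentration bounds for two-timescale schemes appear in Panda and Bhatnagar [2026] and Singh et al. [2026]. For tabular methods, global optimality guarantees are available [Kumar et al. 2026; Hamza and Chen 2026]. None of these works learns a feature subspace.

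We borrow several tools. Rank-one subspace rotations are used by Balzano et al. [2010]. Measuring progress by correlation with the target goes back to the perceptron proof of Novikoff [1962]. We treat Markov noise through the Poisson equation [Benveniste et al. 1990] and the projected actor through the Moreau envelope [Davis and Drusvyatskiy 2019]. Our auxiliary averaged sequence resembles that of Zhang and Luo [2020]. For the discounted cost we learn a ratio of state distributions, as in Hallak and Mannor [2017] and Liu et al. [2019].

Section 2 sets up the problem, and Section 3 compares the two feature directions. Section 4 states the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2. THE MDP FRAMEWORK AND ACTOR-CRITIC PRELIMINARIES

The MDP has states $S=\{1,\dots,N\}$, a finite action set $A$, transition probabilities $p(i,j,a)$ and costs $k(i,a)$. A policy $\pi_\theta$, $\theta\in\Theta\subset\mathbb R^L$, induces a transition matrix $P^\theta$ and an expected cost vector $k^\theta$.

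**Assumption 1.** *$P^\theta$ is irreducible for each $\theta\in\Theta$.*

**Assumption 2.** *$\Theta$ is compact and convex. On a neighborhood of $\Theta$, each $\pi_\theta(i,a)$ is positive and has a locally Lipschitz gradient.*

Gibbs policies meet these smoothness and positivity requirements. Let $d^\theta$ be the stationary distribution, $D^\theta=\operatorname{diag}(d^\theta)$, and $\psi_\theta=\nabla\ln\pi_\theta$. We write $e$ for the all-ones vector and $e_i$ for the coordinate vectors. Norms are Euclidean for vectors and spectral for matrices.

Let $\Gamma$ be the projection onto $\Theta$. For an objective $f$, put
$$G(\theta)=\theta-\Gamma(\theta-\nabla f(\theta)),\qquad \mathcal K=\{\theta\in\Theta:G(\theta)=0\}.$$
Thus $\mathcal K$ is the set of Kuhn-Tucker points of $f$ on $\Theta$.

For each criterion we now specify a target $V^\theta$, a critic signal $u$ and an actor signal $g$. The signals depend on a transition $(i,a,j)$, an estimate $V$ of $V^\theta$, and an estimate $\varrho$ of the average cost $\rho(\theta)=(d^\theta)^Tk^\theta$.

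### 2.1. The Long-Run Average Cost Criterion

Here $f=\rho$. The target is the differential value function, normalized at state 1:
$$V^\theta=k^\theta-\rho(\theta)e+P^\theta V^\theta,\qquad V^\theta(1)=1.$$
We set
$$\delta=k(i,a)-\varrho+V(j)-V(i)+1_{\{i=1\}}(1-V(1)),\qquad u=\delta e_i,\qquad g=\delta\psi_\theta(i,a).\tag{1}$$
The quantity $\delta$ is the TD(0) error together with a term enforcing the normalization.

### 2.2. The Weighted Discounted Cost Criterion

Given $\gamma\in(0,1)$ and a probability vector $\beta$, let $J^\theta=(I-\gamma P^\theta)^{-1}k^\theta$ and $f(\theta)=\beta^TJ^\theta$. Define $W^\theta$ by
$$(I-\gamma P^\theta)^TD^\theta W^\theta=\beta.$$
It is the ratio of the discounted occupation measure to $d^\theta$. The target is $V^\theta=(J^\theta,W^\theta)\in\mathbb R^{2N}$. For $V=(J,W)$ we set
$$\delta=k(i,a)+\gamma J(j)-J(i),\quad u=\big(\delta e_i,\ \beta-W(i)(e_i-\gamma e_j)\big),\quad g=W(i)\,\delta\,\psi_\theta(i,a).\tag{2}$$

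### 2.3. Linear Function Approximation

The critic is $V=\Phi r$, where $\Phi$ has $K$ orthonormal columns and $N$ or $2N$ rows, according to the criterion. A bar over a signal denotes its mean under $i\sim d^\theta$, $a\sim\pi_\theta(i,\cdot)$, $j\sim p(i,\cdot,a)$, with $(\theta,\varrho,V)$ held fixed.

In Sections 2 and 5, $C$ and the constants in $O(\cdot)$ depend only on the MDP, the criterion and the policy class. They may change from line to line.

**Lemma 2.1.** *Under either criterion, there are $\lambda>0$ and $\bar V<\infty$ such that the following hold on $\Theta$.*

(a) *The maps $V^\theta$, $\rho(\theta)$, $\nabla f(\theta)$ and $\Xi^\theta=(I-P^\theta+e(d^\theta)^T)^{-1}$ are Lipschitz, and $1\le\|V^\theta\|\le\bar V$.*

(b) *There are matrices $B^\theta$ with $\|B^\theta\|\le C$ and $x^TB^\theta x\ge\lambda\|x\|^2$ for all $x$, such that*
$$\|\bar u-B^\theta(V^\theta-V)\|\le|\rho(\theta)-\varrho|.$$

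(c) $\|\bar g-\nabla f(\theta)\|\le C(\|V-V^\theta\|+\|V-V^\theta\|^2)$.

*Proof.* (a) By irreducibility and Cramer's rule, $V^\theta,\rho,f$ and $\Xi^\theta$ are rational functions of the probabilities $\pi_\theta(i,a)$ with nonvanishing denominators. This gives the Lipschitz properties and the upper bound. The lower bound follows from $V^\theta(1)=1$ for the average cost, and from $(d^\theta)^TW^\theta=1/(1-\gamma)$ for the discounted cost.

(b) We drop superscripts on $P$, $D$ and $d$. Stationarity gives
$$x^TD(I-P)x=\tfrac12\sum_{i,j}d(i)P(i,j)(x_i-x_j)^2,$$
which vanishes only for constant $x$. For (1),
$$\bar u=B^\theta(V^\theta-V)+(\rho(\theta)-\varrho)d,\qquad B^\theta=D(I-P)+d(1)e_1e_1^T.$$
For (2), $\bar u=B^\theta(V^\theta-V)$, where $B^\theta$ is block diagonal. Its blocks are $D(I-\gamma P)=(1-\gamma)D+\gamma D(I-P)$ and the transpose of this matrix. In both cases $x^TB^\theta x>0$ for $x\neq0$, and compactness provides $\lambda$.

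(c) Terms of $\delta$ that depend only on $i$ do not contribute to $\bar g$, since $\sum_a\nabla\pi_\theta(i,a)=0$. In particular, $\bar g$ does not depend on $\varrho$. At $V=V^\theta$, the identity $\bar g=\nabla f(\theta)$ is the policy gradient theorem [Sutton et al. 2000]. Finally, $\bar g$ is a polynomial of degree at most two in $V$ with bounded coefficients. ∎

## 3. SEARCH DIRECTIONS ON THE GRASSMANNIAN OF FEATURES

### 3.1. The Bellman Error Direction

Consider the average cost with $K=1$ and $\theta$ fixed. Write $\Delta=I-P^\theta$, $D=D^\theta$ and $\tilde k=D(k^\theta-\rho(\theta)e)$. For a unit feature $\phi$ not parallel to $e$, ordinary TD(0) has the fixed point
$$r(\phi)=\phi^T\tilde k\,/\,\phi^TD\Delta\phi.$$
Inserting this weight into the descent direction given by Equation (19) of Prabuchandran et al. [2016] yields the ordinary differential equation
$$\dot\phi=2r(\phi)(I-\phi\phi^T)y,\qquad y=\Delta^T\big(\tilde k-r(\phi)D\Delta\phi\big).\tag{3}$$
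Call $\phi$ *exact* if $r(\phi)\phi$ differs from $V^\theta$ by a constant vector.

**Proposition 3.1.**

(a) *There is a three-state MDP in which, for every $\theta$, the solutions of (3) from a nonempty open set of features satisfy $r(\phi(t))\to0$. With the limiting critic $V=0$, one has $\bar g=-\nabla\rho(\theta)/60\ne0$, so the mean actor update increases the cost.*

(b) *There is a positive doubly stochastic chain, with a cost vector, for which every exact feature is a linearly unstable equilibrium of (3).*

*Proof.* (a) Take $A=\{\pm1\}$, $\Theta=[-\frac12,\frac12]$, $\pi_\theta(i,a)=(1+a\theta)/2$, and a small $\varepsilon>0$. With probability $19/20$, the state moves by $1\mapsto1$, $2\mapsto1$, $3\mapsto3$. Otherwise it is drawn from $(0.1+\varepsilon a,\ 0.4,\ 0.5-\varepsilon a)$. Let $k(\cdot,a)=(25,300,-36)^T-\varepsilon ae$. Then
$$d^\theta=(0.48+\varepsilon\theta,\ 0.02,\ 0.5-\varepsilon\theta)^T,\qquad\rho(\theta)=60\varepsilon\theta,$$
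while $V=0$ gives $\bar g=-\varepsilon$.

At $\varepsilon=0$ we have $\tilde k=(12,6,-18)^T$ and $\tilde k^T\Delta\tilde k=504-513<0$. For small $\varepsilon$, this sign persists for all $\theta$.

Choose a unit vector $\phi^0\perp\tilde k$ not parallel to $e$, and put $s=\tilde k^T\phi$. Along (3),
$$\dot s=\chi(\phi)s,\qquad \chi(\phi)=2\tilde k^T(I-\phi\phi^T)y\,/\,\phi^TD\Delta\phi.$$
At $\phi^0$ the numerator is $2\tilde k^T\Delta\tilde k<0$. Hence, near $\phi^0$, $|s|$ decays exponentially, and $\|\dot\phi\|$ is at most a constant times $|s|$. Solutions starting close enough to $\phi^0$ therefore stay nearby and satisfy $s\to0$.

(b) Let the state space consist of two copies of $\mathbb Z_M$, so that $N=2M$, and put $\vartheta=2\pi/M$. On $\mathbb Z_M$, let $(\mathsf Tx)_j=x_{j+1}$ and $(\mathsf Qx)_j=x_{-j}$. Define
$$\Delta=\tau\Big\{\bigoplus_{\alpha\in\{1,4\}}\Big[\frac{\alpha}{\sin\vartheta}(I-\mathsf T)+\frac12(I-\mathsf Q)\Big]+\frac1M\Big(I-\frac{ee^T}{N}\Big)\Big\}.$$
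For small $\tau>0$, the matrix $I-\Delta$ is positive and doubly stochastic. Let $v_0$ equal $\cos j\vartheta$ on the copy with $\alpha=1$ and $\sin j\vartheta$ on the other copy. Take the cost vector $\Delta v_0$. The exact features are $\phi^*=\pm v/\|v\|$ with $v\in v_0+\mathbb Re$.

We linearize (3) at $\phi^*$. For a tangent vector $t\perp v$, the derivative of $r(\phi)\phi$ in direction $t$ is $r(\phi^*)\zeta$. Here $\zeta$ is the unique vector in $t+\operatorname{span}(v)$ with $v^T\Delta\zeta=0$, as one sees by differentiating $\phi^T\Delta(v-r(\phi)\phi)=0$. The Jacobian is therefore
$$t\mapsto-\frac{2\|v\|^2}{N}(I-\phi^*\phi^{*T})\Delta^T\Delta\zeta.$$

Let $F(s)=v^T\Delta(sI+\Delta^T\Delta)^{-1}v$, which does not depend on the choice of $v$. Suppose that $F(s)=0$ with $\operatorname{Re}s>0$. Take $\zeta=(sI+\Delta^T\Delta)^{-1}v$ and $t=(I-\phi^*\phi^{*T})\zeta$. Since $v^T\Delta v>0$, we have $t\ne0$. Thus $t$ is a complex eigenvector with eigenvalue $2\|v\|^2s/N$.

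It remains to find such a zero. On each copy, the span of $\cos j\vartheta$ and $\sin j\vartheta$ is invariant under $\Delta$ and $\Delta^T$. As $M\to\infty$, the matrix of $\Delta/\tau$ on this plane tends to $\left(\begin{smallmatrix}0&-\alpha\\ \alpha&1\end{smallmatrix}\right)$. Hence, locally uniformly on $\operatorname{Re}s>0$,
$$\frac{2\tau}{M}F(\tau^2s)\longrightarrow\frac1{s^2+3s+1}+\frac{s}{s^2+33s+256}.$$
The numerator of the limit is $s^3+4s^2+34s+256$. It is positive at $-4$, so it has a real root below $-4$. As its roots sum to $-4$, another root has positive real part. Hurwitz's theorem gives the required zero of $F$ for large $M$. ∎

In (b), $D$ is a multiple of the identity. That example is thus unaffected if $y$ is replaced by $D^{-1}y$.

### 3.2. The Temporal Difference Direction

The following calculation motivates our algorithm. Fix $\theta$, $\varrho=\rho(\theta)$ and a unit vector $q\in\mathbb R^K$. Keep $r$ at its TD fixed point, so that $\Phi^T\bar u=0$. Along $\dot\Phi=(I-\Phi\Phi^T)\bar uq^T$, Lemma 2.1(b) gives
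$$\frac d{dt}(V^\theta)^T\Phi q=(V^\theta)^T\bar u=(V^\theta-\Phi r)^T\bar u\ \ge\ \lambda\|V^\theta-\Phi r\|^2.\tag{4}$$
The differentiated quantity is bounded, so the squared value error is integrable from every initial condition. No symmetry of $B^\theta$ is used. Moreover, since $q$ replaces $r$ in the feature direction, the features keep moving when $r=0$.

## 4. THE ACTOR-CRITIC CONTROL ALGORITHM

We use deterministic positive step-sizes $a(n)\le1$, $b(n)$, $c(n)$, and nondecreasing radii $R_n\ge1$. Put $h(n)=\sqrt{b(n)c(n)}$ and $\mathcal N(y)=y/\|y\|$. Let $\Gamma_R$ be the projection onto the ball of radius $R$ about the origin.

---

**ALGORITHM 1: Actor-critic with temporal difference feature adaptation**

**Initialization.** Choose any $X_0\in S$, $\theta_0\in\Theta$, $\rho_0\in[\min k,\max k]$, matrix $\Phi_0$ with orthonormal columns, unit vector $q_0$, and $r_0$ with $\|r_0\|\le R_0$.

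**Execution.** For $n=0,1,\dots$, draw $Z_n\sim\pi_{\theta_n}(X_n,\cdot)$. Observe $k_n=k(X_n,Z_n)$ and $X_{n+1}$. Form $u_n$ and $g_n$ from (1) or (2), using the transition $(X_n,Z_n,X_{n+1})$ and $(\theta,\varrho,V)=(\theta_n,\rho_n,\Phi_nr_n)$.

(A) *Average cost and weight updates:*
$$\rho_{n+1}=\rho_n+a(n)(k_n-\rho_n),\qquad r_{n+1}=\Gamma_{R_n}\big(r_n+a(n)\Phi_n^Tu_n\big).\tag{5}$$

(B) *Feature update:* with $v_n=(I-\Phi_n\Phi_n^T)u_n$,
$$\Phi_{n+1}=\Phi_n+\big[\mathcal N(\Phi_nq_n+b(n)v_n)-\Phi_nq_n\big]q_n^T,\tag{6}$$
$$q_{n+1}=\mathcal N\big(q_n+h(n)(I-q_nq_n^T)r_n\big).\tag{7}$$

(C) *Policy update:*
$$\theta_{n+1}=\Gamma(\theta_n-c(n)g_n).\tag{8}$$

---

Both arguments of $\mathcal N$ have norm at least one. Update (6) rotates $\Phi_nq_n$ toward a vector orthogonal to all features, and leaves $\Phi_nw$ unchanged for $w\perp q_n$. The columns therefore remain orthonormal. In the discounted case $\rho_n$ is unused, and we retain it only to have a common proof.

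Define
$$\mu_n=\frac{b(n)}{a(n)},\qquad\nu_n=\sqrt{\frac{c(n)}{b(n)}},\qquad\sigma_n=a(n)R_n^3.$$
The next assumption involves a constant $\kappa\in(0,1]$, fixed in Proposition 5.5. It depends only on the MDP, the criterion and the policy class.

**Assumption 3.** *There is $n_0$ such that, for $n\ge n_0$:*

(i) *$a(n)$, $\mu_n$ and $\nu_n$ are nonincreasing, $\nu_n\le(1+b(n))\nu_{n+1}$, $R_{n+1}\le R_n+a(n)$, and $\sigma_n\le1$;*

(ii) *$\mu_n\le\kappa$, $\nu_n\le\kappa$, and $R_n\ge\bar V$.*

*Remark 4.1.* Take $R_n=\ln(n+3)$, and let $a(n),b(n),c(n)$ be $(n+1)^{-\alpha_1},(n+1)^{-\alpha_2},(n+1)^{-\alpha_3}$ with $\frac12<\alpha_1<\alpha_2<\alpha_3\le1$. Then Assumption 3 holds whatever $\kappa$ and $\bar V$ are. Also $\sum c(n)=\infty$ and $\sum\sigma_n^2<\infty$. This covers the exponents $0.51,0.6,1$ used in the experiments of Prabuchandran et al. [2016].

*Remark 4.2.* For the average cost, the critic can be updated in $O(K^2)$ arithmetic operations, using a device of Vincent et al. [2015]. Omitting indices, the right side of (6) equals $\Phi(I+wq^T)+sb\,uq^T$, where
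$$s=\big(1+b^2(\|u\|^2-\|\Phi^Tu\|^2)\big)^{-1/2},\qquad w=(s-1)q-sb\,\Phi^Tu.$$
Store $\Phi=\Psi Q$, with $Q$ of size $K\times K$, together with $Q^{-1}$. Replace $Q$ by $Q'=Q(I+wq^T)$, update its inverse by the Sherman-Morrison formula, and add $sb\,uq^T(Q')^{-1}$ to $\Psi$. Only one row of $\Psi$ changes. The inverse exists whenever $b\|u\|<1$, which holds for all large $n$ in Remark 4.1.

## 5. CONVERGENCE ANALYSIS

We treat the noise first, then the critic, and finally the actor. Assumptions 1–3 are in force and $n\ge n_0$, so $c(n)\le h(n)\le b(n)\le a(n)\le1$. In one-step estimates we omit the index $n$ and use a prime for $n+1$. Until $\kappa$ is fixed, no constant depends on it.

### 5.1. Error Variables and Markov Noise

Projection can give the actor's noise a nonzero mean. We therefore compare the critic with the target of a smoothed parameter, used only in the analysis:
$$\bar\theta_{n_0}=\theta_{n_0},\qquad\bar\theta_{n+1}=(1-b(n))\bar\theta_n+b(n)\theta_{n+1}\in\Theta.$$
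Put $U_n=V^{\bar\theta_n}$ and $\Pi_n=\Phi_n\Phi_n^T$. The error variables are
$$m_n=\theta_n-\bar\theta_n,\qquad\epsilon_n=\rho(\bar\theta_n)-\rho_n,\qquad x_n=U_n-\Phi_nr_n.$$
We split $x$ into
$$z=\Phi^Tx=\Phi^TU-r,\qquad x^\perp=(I-\Pi)x=(I-\Pi)U,$$
so that $\|x\|^2=\|z\|^2+\|x^\perp\|^2$. The quantities $m$, $\epsilon$ and $x^\perp$ are $O(1)$, and
$$\|u\|\le C(1+\|x\|)\le CR,\qquad\|g\|\le C(1+\|x\|^2)\le CR^2.\tag{9}$$

For a unit vector $\phi$ and $y\perp\phi$, we have $\|\mathcal N(\phi+y)-\phi\|\le\|y\|$ and $\|\mathcal N(\phi+y)-\phi-y\|\le\|y\|^2/2$. Hence $\|\Phi'-\Phi\|\le b\|u\|$, and
$$\Phi'=\Phi+bvq^T+O(a^2R^2),\qquad q'=q+h(I-qq^T)r+O(a^2R^2).\tag{10}$$
Since $\bar\theta'-\bar\theta=b(\theta'-\bar\theta)=bm+O(a^2R^2)$,
$$\|U'-U\|+|\rho(\bar\theta')-\rho(\bar\theta)|\le C\min\{b,\ b\|m\|+a^2R^2\}.\tag{11}$$
Thus, in one step, $\Phi,q,r,U,\rho_n,\epsilon,z,x^\perp$ change by $O(aR)$, and $\theta,m,\Phi r,x$ change by $O(aR^2)$.

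By Lemma 2.1, the stationary means at $(\theta_n,\rho_n,\Phi_nr_n)$ satisfy
$$\begin{aligned}\bar k_n-\rho_n&=\epsilon+O(\|m\|),\\ \bar u&=B^\theta x+O(\|m\|+|\epsilon|),\\ \bar g&=\nabla f(\theta)+O(\|m\|+\|x\|+\|x\|^2).\end{aligned}\tag{12}$$

Let $\mathcal F_n$ be generated by the trajectory up to $X_n$. A *remainder* is a sequence of the form
$$E_n=M_{n+1}+I_n-I_{n+1}+C\sigma_n^2,$$
where $(M_{n+1})$ is a martingale difference sequence for $(\mathcal F_n)$ and $|M_{n+1}|+|I_n|\le C\sigma_n$. Nonnegative linear combinations of remainders are remainders, so $E_n$ may change from line to line.

**Lemma 5.1.** *Let $Y_n$ be one of $k_n,u_n,g_n$. Let $\alpha_n\in[0,a(n)]$ be deterministic and nonincreasing. Let $\zeta_n$ be $\mathcal F_n$-measurable, with $\|\zeta_n\|\le CR_n$ and $\|\zeta_{n+1}-\zeta_n\|\le Ca(n)R_n^2$. Then, for some remainder,*
$$\alpha_n\zeta_n^T(Y_n-\bar Y_n)\le E_n.$$

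*Proof.* Freeze the parameters at their time-$n$ values, and let $y_n(i)$ be the mean of the signal given current state $i$. For each component of the signal, define $\hat y_n=\Xi^{\theta_n}(y_n-\bar Y_ne)$. Then
$$\hat y_n-P^{\theta_n}\hat y_n=y_n-\bar Y_ne.$$
The entries of $\hat y_n$ are polynomials of degree at most two in $(\rho_n,\Phi_nr_n)$, with coefficients Lipschitz in $\theta_n$. Therefore $\|\hat y_n(i)\|\le CR^2$ and $\|\hat y_{n+1}(i)-\hat y_n(i)\|\le CaR^4$.

Define
$$M_{n+1}=\alpha_n\zeta_n^T\big[Y_n-y_n(X_n)+\hat y_n(X_{n+1})-(P^{\theta_n}\hat y_n)(X_n)\big],\qquad\tilde I_n=\alpha_n\zeta_n^T\hat y_n(X_n).$$
Both are $O(\sigma_n)$, and $M_{n+1}$ has conditional mean zero. We obtain
$$\begin{aligned}\alpha_n\zeta_n^T(Y_n-\bar Y_n)&=M_{n+1}+\tilde I_n-\alpha_n\zeta_n^T\hat y_n(X_{n+1})\\&\le M_{n+1}+\tilde I_n-\tilde I_{n+1}+C_0(\alpha_n-\alpha_{n+1})R_n^3+Ca^2R^5\end{aligned}$$
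for a constant $C_0$. Since $R_{n+1}\le R_n+a(n)$,
$$(\alpha_n-\alpha_{n+1})R_n^3\le\alpha_nR_n^3-\alpha_{n+1}R_{n+1}^3+7a^2R^2.$$
Taking $I_n=\tilde I_n+C_0\alpha_nR_n^3$ proves the claim. ∎

Below, $\alpha$ is always one of $a,b,\mu b,h,c$, each of which is nonincreasing. The conditions on $\zeta$ follow from the size and increment bounds above.

### 5.2. Analysis of the Critic

Let $\tilde z=\Phi'^TU-r'$ be the weight error after the critic has moved but before the target has moved. Note that $\|\tilde z\|\le\|z\|+CaR$.

**Lemma 5.2.** *The recursions in step (A) satisfy*
$$\epsilon'^2\le\epsilon^2-2a\epsilon(k_n-\rho_n)+Cb|\epsilon|\|m\|+C\sigma^2,\tag{13}$$
$$\|\tilde z\|^2\le\|z\|^2-2a\,x^T\Pi u+2b(q^Tz)(x^\perp)^Tu+C\sigma^2,\tag{14}$$
$$\|z'\|^2\le\|\tilde z\|^2+Cb\|m\|\|z\|+C\sigma^2.\tag{15}$$

*Proof.* For (13), square $\epsilon'=\epsilon-a(k_n-\rho_n)+\rho(\bar\theta')-\rho(\bar\theta)$ and use (11).

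Since $\|\Phi'^TU\|\le\bar V\le R$, the projection in (5) cannot increase the distance to $\Phi'^TU$. By (10),
$$\|\tilde z\|\le\big\|z-a\Phi^Tu+b(U^Tv)q+O(a^2R^2)\big\|.$$
Squaring and using $U^Tv=(x^\perp)^Tu$ gives (14).

For (15), square $z'=\tilde z+\Phi'^T(U'-U)$ and use (11). ∎

We now extend (4) to the algorithm. The relevant function is
$$H_n=1-\frac{U_n^T\Phi_nq_n}{\|U_n\|}+\frac{\mu_n\|z_n\|^2}{2\|U_n\|}\ \ge0.$$

**Proposition 5.3.** *Let $\lambda_1=\lambda/(4\bar V)$. There is a constant $C_1$ such that, for all sufficiently small $\kappa$,*
$$H'-H\le b\big[-2\lambda_1\|x\|^2+C_1\epsilon^2+C_1\|m\|^2/\nu\big]+E_n.$$

*Proof.* Put
$$\xi=(I-qq^T)\Phi^TU,\qquad\tilde H=1-\frac{U^T\Phi'q'}{\|U\|}+\frac{\mu\|\tilde z\|^2}{2\|U\|}.$$

*Step 1: the critic moves.* By (10),
$$U^T\Phi'q'=U^T\Phi q+b\,x^T(I-\Pi)u+h\,\xi^Tr+O(\sigma^2).$$
Moreover, $\xi^Tr=\|\xi\|^2-\xi^Tz\ge\frac12(\|\xi\|^2-\|x\|^2)$.

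Multiply (14) by $\mu/2$ and recall that $\mu a=b$. The terms containing $\Pi u$ and $(I-\Pi)u$ then combine, giving
$$\|U\|(\tilde H-H)\le-b\,x^Tu-\frac h2\|\xi\|^2+\frac h2\|x\|^2+\mu b(q^Tz)(x^\perp)^Tu+C\sigma^2.$$
Divide by $\|U\|$, and apply Lemma 5.1 with
$$(\alpha,\zeta)=(b,-x/\|U\|)\quad\text{and}\quad(\alpha,\zeta)=(\mu b,(q^Tz)x^\perp/\|U\|).$$
This replaces $u$ by $\bar u$. Using (12), $\|x^\perp\|\le\|U\|$, $|q^Tz|\le\|x\|$ and $h=\nu b$, we find
$$\tilde H-H\le b\Big[-4\lambda_1\|x\|^2-\frac{\nu}{2\bar V}\|\xi\|^2+C\kappa\|x\|^2+C\|x\|(\|m\|+|\epsilon|)\Big]+E_n.\tag{16}$$

*Step 2: the target moves.* Write $\phi=\Phi q$ and $\hat U=U/\|U\|$. Since $\mu'\le\mu$,
$$H'-\tilde H\le-\phi'^T(\hat U'-\hat U)+\frac\mu2\Big(\frac{\|z'\|^2}{\|U'\|}-\frac{\|\tilde z\|^2}{\|U\|}\Big).\tag{17}$$
Both $U$ and $U'$ have norm at least one, so $\|\hat U'-\hat U\|\le\|U'-U\|\le Cb$. Replacing $\phi'$ by $\phi$ therefore costs $O(\sigma^2)$.

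The component of $\phi$ along $\hat U$ also contributes $O(\sigma^2)$, because $\hat U^T(\hat U'-\hat U)=-\frac12\|\hat U'-\hat U\|^2$. The orthogonal component of $\phi$ has squared norm
$$1-(\phi^T\hat U)^2=\frac{\|x^\perp\|^2+\|\xi\|^2}{\|U\|^2}\le\|x\|^2+\|\xi\|^2.$$
By (11), the first term on the right of (17) is thus at most $Cb\|m\|(\|x\|+\|\xi\|)+C\sigma^2$.

By (15) and $\big|\|U'\|^{-1}-\|U\|^{-1}\big|\le Cb$, the second term is at most $Cb\|m\|\|x\|+C\kappa b\|x\|^2+C\sigma^2$.

*Step 3: combining the bounds.* Add these estimates to (16), and take $\kappa$ so small that $C\kappa\le\lambda_1$. The claim follows from $\nu\le1$ and Young's inequalities
$$C\|m\|\|\xi\|\le\frac\nu{2\bar V}\|\xi\|^2+\frac{C'}{\nu}\|m\|^2,\qquad C\|x\|(\|m\|+|\epsilon|)\le\lambda_1\|x\|^2+C'(\|m\|^2+\epsilon^2).\qquad∎$$

It remains to control the lag $m_n$. Define
$$\Lambda_n=\frac{\|m_n\|^2}{2\nu_n}+\nu_n\Big(f(\bar\theta_n)-\min_\Theta f\Big)\ \ge0.$$

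**Lemma 5.4.** *We have*
$$\Lambda'-\Lambda\le b\Big[-\frac{\|m\|^2}{2\nu}+C\nu(\|m\|^2+\|x\|^2)\Big]+E_n.$$

*Proof.* We have $m'=(1-b)(\theta'-\bar\theta)$. As $\bar\theta\in\Theta$, nonexpansiveness of $\Gamma$ gives $\|\theta'-\bar\theta\|\le\|m-cg\|$. Assumption 3 gives $(1-b)^2/\nu'\le(1-b)/\nu$. Since $c/\nu=h$,
$$\frac{\|m'\|^2}{2\nu'}\le(1-b)\frac{\|m\|^2}{2\nu}-h\,m^Tg+C\sigma^2.$$
Because $\nu'\le\nu$ and $\nabla f$ is Lipschitz, the second term of $\Lambda$ increases by at most $h\,m^T\nabla f(\bar\theta)+C\sigma^2$.

Apply Lemma 5.1 with $(\alpha,\zeta)=(h,-m)$. Finally, (12) and the boundedness of $m$ give $m^T(\nabla f(\bar\theta)-\bar g)\le C(\|m\|^2+\|x\|^2)$. ∎

**Proposition 5.5.** *One can choose $C_2$ and $\kappa$ so that $\mathcal L_n=H_n+(C_1+1)\mu_n\epsilon_n^2+C_2\Lambda_n\ge0$ satisfies $\mathcal L_{n_0}\le CR_{n_0}^2$ and*
$$\mathcal L'-\mathcal L\le-b\big(\lambda_1\|x\|^2+\epsilon^2+\|m\|^2\big)+E_n.\tag{18}$$

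*Proof.* Multiply (13) by $\mu\ge\mu'$. Apply Lemma 5.1 with $(\alpha,\zeta)=(b,-2\epsilon)$, followed by (12) and Young's inequality. This gives
$$\mu'\epsilon'^2-\mu\epsilon^2\le b(-\epsilon^2+C_3\|m\|^2)+E_n.$$
Enlarge $C_3$ so that it also serves as the constant in Lemma 5.4, and set
$$C_2=4\big(C_1+(C_1+1)C_3+1\big).$$
Now fix $\kappa$ so that Proposition 5.3 applies, $C_3\kappa^2\le\frac14$, and $C_2C_3\kappa\le\lambda_1$.

Add the three inequalities with the weights in $\mathcal L$. The coefficients of $b\|x\|^2$, $b\epsilon^2$ and $b\|m\|^2$ are at most $-\lambda_1$, $-1$ and $-1/\nu\le-1$, respectively. The initial bound follows from $m_{n_0}=0$ and $\|z_{n_0}\|\le2R_{n_0}$. ∎

### 5.3. Analysis of the Actor and the Main Result

Let $\ell\ge1$ be a Lipschitz constant of $\nabla f$ on $\Theta$, and define
$$f_\ell(\theta)=\min_{\vartheta\in\Theta}\{f(\vartheta)+\ell\|\vartheta-\theta\|^2\}.$$
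The function being minimized is strongly convex. Write its minimizer as $\hat\theta=\theta+\eta(\theta)$.

**Lemma 5.6.** *The map $\eta$ is Lipschitz, $\|G(\theta)\|\le C\|\eta(\theta)\|$, and*
$$f_\ell(\theta')-f_\ell(\theta)\le-c\|\eta(\theta)\|^2+Cc(\|x\|^2+\|m\|^2)+E_n.\tag{19}$$

*Proof.* The optimality condition is
$$(\nabla f(\hat\theta)+2\ell\eta(\theta))^T(\vartheta-\hat\theta)\ge0\qquad\text{for all }\vartheta\in\Theta.\tag{20}$$
Write it at two points, each tested at the other's minimizer, and add. This shows that $\theta\mapsto\hat\theta$ is 2-Lipschitz.

Condition (20) also says that $\hat\theta=\Gamma(\hat\theta-\nabla f(\hat\theta)-2\ell\eta(\theta))$. Hence $\|G(\hat\theta)\|\le2\ell\|\eta(\theta)\|$. Since $G$ is Lipschitz, the bound on $G(\theta)$ follows.

Taking $\vartheta=\theta$ in (20) gives $\eta^T\nabla f(\hat\theta)\le-2\ell\|\eta\|^2$, and so $\eta^T\nabla f(\theta)\le-\ell\|\eta\|^2$. By nonexpansiveness of $\Gamma$,
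$$f_\ell(\theta')\le f(\hat\theta)+\ell\|\eta+cg\|^2\le f_\ell(\theta)+2\ell c\,\eta^Tg+C\sigma^2.$$
Apply Lemma 5.1 with $(\alpha,\zeta)=(c,2\ell\eta)$. Then use (12), Young's inequality and the boundedness of $\eta$. ∎

We can now state the main theorem. Define the critic error relative to the true quantities of the current policy, and the accumulated noise level, by
$$\mathcal E_n=\|\Phi_nr_n-V^{\theta_n}\|^2+|\rho_n-\rho(\theta_n)|^2,\qquad\Sigma_T=\sum_{n=n_0}^{T-1}\sigma_n^2.$$

**Theorem 5.7.** *Let Assumptions 1–3 hold. For either criterion, any number of features and any initialization of Algorithm 1, the following are true.*

(a) *For each $T>n_0$ and $t>0$, with probability at least $1-\exp(-t)$,*
$$\sum_{n=n_0}^{T-1}\Big[b(n)\mathcal E_n+c(n)\|G(\theta_n)\|^2\Big]\le C\Big(R_{n_0}^2+\Sigma_T+\sqrt{t\Sigma_T}\Big).\tag{21}$$

(b) *Suppose also that $\sum c(n)=\infty$ and $\sum\sigma_n^2<\infty$. Then, almost surely, the left side of (21) stays bounded as $T\to\infty$,*
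$$\mathcal E_n\to0,\qquad\operatorname{dist}(\theta_n,\mathcal K)\to0,$$
*and $f(\theta_n)$ converges.*

*Proof.* (a) Add (19) to a sufficiently large constant multiple of (18), use $c\le b$, and sum over $n$. Since $\mathcal L_n\ge0$ and $f_\ell$ is bounded,
$$\sum_{n=n_0}^{T-1}\Big[b(n)\big(\|x_n\|^2+\epsilon_n^2+\|m_n\|^2\big)+c(n)\|\eta(\theta_n)\|^2\Big]\le C(R_{n_0}^2+\Sigma_T)+\sum_{n=n_0}^{T-1}M_{n+1},\tag{22}$$
where $|M_{n+1}|\le C\sigma_n$. By the Azuma-Hoeffding inequality, the last sum exceeds $C\sqrt{2t\Sigma_T}$ with probability at most $\exp(-t)$.

Lemma 2.1(a) gives $\mathcal E_n\le C(\|x_n\|^2+\epsilon_n^2+\|m_n\|^2)$. Together with Lemma 5.6, this proves (21).

(b) The martingale in each remainder is now bounded in $L^2$. Hence $\sum E_n$ converges almost surely for each of the finitely many remainders that we use. Fix a sample path on which they all converge. On it, the left side of (22) is bounded in $T$.

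We need two elementary facts about a sequence $s_n\ge0$. In both, $\alpha_n>0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

*Fact 1. If $s_n$ is bounded, $\sum\alpha_ns_n^2<\infty$, and $|s_{n+1}-s_n|\le C\alpha_n+\tau_n$ with $\tau_n\ge0$ summable, then $s_n\to0$.*

Indeed, $|s_{n+1}^3-s_n^3|\le3s_n^2|s_{n+1}-s_n|+C|s_{n+1}-s_n|^2$ is summable. So $s_n$ converges, and its limit must be zero.

*Fact 2. If eventually $s_{n+1}\le(1-\alpha_n)s_n+o(\alpha_n)+E_n$, and $\sum E_n$ converges, then $s_n\to0$.*

Indeed, the tail $\sum_{j\ge n}E_j$ tends to zero. Adding it to $s_n$ gives a sequence that satisfies the same inequality without $E_n$, and whose upper limit is therefore at most zero.

Take $\tau_n=Cb(n)\|x_n\|^2$, which is summable. By (9), (11) and $\|\Phi'-\Phi\|\le b\|u\|$, the increments of $\|m_n\|$ and $\|x_n^\perp\|$ are bounded by $Cb(n)+\tau_n$. Those of $\|\eta(\theta_n)\|$ are bounded by $Cc(n)+\tau_n$. Fact 1 yields
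$$m_n\to0,\qquad x_n^\perp\to0,\qquad\eta(\theta_n)\to0.$$

Next, (13), (12) and Lemma 5.1 with $(\alpha,\zeta)=(a,-2\epsilon)$ give
$$\epsilon'^2\le(1-a)\epsilon^2+Ca\|m\|^2+E_n.$$
By Fact 2, $\epsilon_n\to0$. Thus $\omega_n=\|m_n\|+\|x_n^\perp\|+|\epsilon_n|$ tends to zero.

By (12), $x^T\Pi\bar u\ge\lambda\|z\|^2-C\omega_n\|z\|$. By (9), $|(x^\perp)^Tu|\le C\omega_n(1+\|z\|)$. Combining (14), (15) and Lemma 5.1 with $(\alpha,\zeta)=(a,-2\Pi x)$, we get
$$\|z'\|^2\le(1-2\lambda a)\|z\|^2+Ca\,\omega_n(1+\|z\|^2)+E_n.$$
Eventually $C\omega_n\le\lambda$, so Fact 2 with $\alpha_n=\lambda a(n)$ gives $z_n\to0$. It follows that $x_n\to0$ and $\mathcal E_n\to0$.

By Lemma 5.6, $G(\theta_n)\to0$. Continuity of $G$ and compactness of $\Theta$ give $\operatorname{dist}(\theta_n,\mathcal K)\to0$.

Finally, (19) bounds the increments of the bounded sequence $f_\ell(\theta_n)$ from above by the terms of a convergent series. Hence $f_\ell(\theta_n)$ converges. Since $\eta(\theta_n)\to0$, we have $f(\theta_n)-f_\ell(\theta_n)\to0$. ∎

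**Corollary 5.8.** *Let Assumptions 1 and 2 hold.*

(a) *Fix $T\ge1$ and $R\ge\bar V$. Take $R_n=R$, $a(n)=R^{-3}T^{-1/2}$, $b(n)=\kappa a(n)$ and $c(n)=\kappa^3a(n)$. With probability at least $1-\exp(-t)$,*
$$\frac1T\sum_{n<T}\big(\mathcal E_n+\|G(\theta_n)\|^2\big)\le\frac{CR^5(1+\sqrt t)}{\sqrt T}.$$

(b) *Take $R_n=\ln(n+3)$, $a(n)=(n+3)^{-1/2}R_n^{-4}$, $b(n)=a(n)/R_n$ and $c(n)=b(n)/R_n$. Then the conclusions of Theorem 5.7(b) hold, and almost surely*
$$\frac1T\sum_{n<T}\big(\mathcal E_n+\|G(\theta_n)\|^2\big)=o\big(T^{-1/2}\ln^6T\big).$$

*Proof.* In (a), Assumption 3 holds with $n_0=0$ and $\mu_n=\nu_n=\kappa$, and $\Sigma_T=1$. Divide (21) by $Tc(0)$.

In (b), $\mu_n$ and $\nu_n$ decrease to zero. Both $R_{n+1}-R_n$ and $\nu_n/\nu_{n+1}-1$ are $O(1/n)$, and $\sigma_n^2=1/((n+3)\ln^2(n+3))$ is summable. Hence Assumption 3 holds for some $n_0$, and Theorem 5.7(b) gives $\sum c(n)(\mathcal E_n+\|G(\theta_n)\|^2)<\infty$. Kronecker's lemma completes the proof. ∎

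*Remark 5.9.* The proof never has to exclude convergence to unstable feature configurations. For example, $\Phi_nq_n$ may stay near $-V^{\theta_n}/\|V^{\theta_n}\|$. This is harmless, because the feature span then still approximates $V^{\theta_n}$. For this reason no lower bound on the noise is needed.

## 6. CONCLUDING REMARKS

We have shown that Grassmannian feature adaptation can be carried out with TD(0) on a single trajectory. The approximation error vanishes from every initialization, and the rate has the same exponent as the standard single-timescale bounds for fixed features.

Some questions remain. Like the theorem it strengthens, Theorem 5.7 concerns Kuhn-Tucker points and does not exclude saddle points of the actor's objective. Proposition 3.1 is a statement about mean dynamics. Our constants depend on $N$, in particular through $\lambda$ and $\bar V$. Finally, the algorithm stores $O(NK)$ numbers, as its predecessor does, so it saves no memory over a lookup table. An analogue of (4) for sparse or parameterized features would be a natural next step.
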